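# Variance Adjusted MDPs with Rewarding Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variance-adjusted return $J-\mu V$ of stationary policies in episodic MDPs whose cycles earn reward, so that $J$ alone may be unbounded. When no cycle has negative reward, we prove that $J\le L+\sqrt{kV}$, where $L$ is the largest reward of a simple path to the terminal state and $k$ is the largest number of disjoint cycles that can be strung along one such path. For deterministic MDPs with positive cycle rewards, the optimal variance-adjusted return is $k/(4\mu)+O(1)$. This gives the sharp leading constant in the discrete Aldous–Shepp inequality on every directed graph.

## I. Introduction

Actor-critic methods search for a good stationary policy in a Markov decision process (MDP). When risk matters, a common criterion is $\eta=J-\mu V$, where $J$ and $V$ are the mean and variance of the total reward and $\mu>0$. Tamar and Mannor [1] gave an actor-critic algorithm for this criterion in episodic MDPs. They assume that every policy in the parameterized family terminates, which softmax policies do whenever the terminal state is reachable. They also need a reward-weighted occupancy measure to be positive, and suggest adding a constant to the reward for this purpose.

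These two conditions lead to a regime that is usually excluded. If a large constant is added at every step, then every cycle earns reward, and $J$ may be unbounded although each policy terminates. In a deterministic MDP, a policy with memory could count laps and make $\eta$ unbounded too. A stationary policy can leave a cycle only at random, and it pays for this in variance. We ask how much such a policy can earn.

Work on planning does not answer this question. In [2] the horizon is finite. In [3] the variance-penalized stochastic shortest path problem is solved over history-dependent policies, under the assumption that the maximal expected return is finite.

The closest results concern absorption times. Aldous and Shepp [4] proved that the absorption time of a continuous-time chain with $n$ transient states satisfies $V\ge J^2/n$. In [5] this was strengthened to a comparison in convex order. In [6] the sharp discrete-time bound, $V\ge J^2/n-J$ for $J\ge n$, was obtained. These bounds optimize over all transition graphs, and on a given graph they can be too small by a factor of order $n$. Uncertainty relations for first passage times [7] use more information, but they involve the fluxes of the particular chain. In [8] an extremal problem over all chains on a prescribed graph was solved for a different quantity, the Kemeny constant.

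In this work we identify the number that replaces $n$ on an arbitrary directed graph. It is the largest number $k$ of disjoint cycles that can be strung, like beads, along a simple path from the initial state to the terminal state. It is easy to earn about $1/(4\mu)$ from each bead. Our main result is that no way of randomizing among overlapping cycles improves on this by more than a constant.

The proof uses the loop measure of a Markov chain [9], [10], Wilson's algorithm [11], and the tree-valued chain of Anantharam and Tsoucas [12]. We split an episode into a simple path and loops, and attach a random cycle to each state of the path. We then show that the loops at one state repeat part of the variance of the loops that its cycle touches. This repeated variance pays for discarding cycles until the remaining ones are disjoint.

## II. Framework and Background

The MDP has a finite state space $X$, finitely many actions, an initial state $x_0$, and a terminal state $x^*\ne x_0$. The reward is a function $r:X\to\mathbb R$ with $r(x^*)=0$. Policies are stationary and may be randomized. A policy is *proper* if it reaches $x^*$ with probability one from every state. For such a policy, let $B$ be the undiscounted total reward of an episode started at $x_0$, and put

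$$J=\mathbb E[B],\qquad V=\operatorname{Var}[B],\qquad \eta=J-\mu V,\qquad \mu>0 .$$

Let $\eta^*$ be the supremum of $\eta$ over proper policies.

The *transition graph* $G$ has an edge $x\to y$, for $x\neq x^*$, if some action leads from $x$ to $y$ with positive probability. The following assumption is made throughout.

**Assumption 1.** *The terminal state is reachable in $G$ from every state.*

Tabular softmax policies are then proper and dense among all policies. Since $\eta$ is continuous on the set of proper policies, $\eta^*$ is also the supremum over this family.

Paths and cycles are always directed and simple, and a self-loop counts as a cycle. The reward of a path or cycle is the sum of $r$ over its states. Our main result uses a second assumption.

**Assumption 2.** *Every cycle of $G$ has nonnegative reward.*

A *route* is a path from $x_0$ to $x^*$. A *bead* of a route is a cycle made of a segment of the route, possibly a single state, and a return path from the end of the segment to its beginning whose interior avoids the route. We define

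$$k=\max_{\text{routes }g}\ \{\text{largest number of vertex-disjoint beads of }g\},$$

$$L=\max_{\text{routes }g}r(g),\qquad R=\sum_{x\in X}|r(x)| .$$

We now recall the probabilistic tools. Fix a proper policy, with transition matrix $P$. The weight $w(\omega)$ of a walk is the product of its transition probabilities. In set operations we identify a walk with its set of states, and we write $S\sim T$ when $S\cap T\neq\emptyset$.

A *loop* is a closed walk $\ell=(y_0,\dots,y_t=y_0)$, $t\ge1$, that has positive weight and avoids $x^*$. Its reward and its *loop measure* are

$$r(\ell)=\sum_{i<t}r(y_i),\qquad \nu(\ell)=w(\ell)/t .$$

The mass of the loops of length $t$ decays geometrically in $t$, so all the integrals below are finite. Every loop splits into cycles, so Assumption 2 implies $r(\ell)\ge0$.

The loop erasure $\mathrm{LE}(\omega)$ is obtained by erasing cycles as they form. Equivalently, it follows from each state the edge by which $\omega$ last left that state. If a walk starts inside its stopping set, we keep its first step and erase loops from the remainder, so the result may be a cycle. The first two facts below hold for any finite absorbing chain.

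**(F1) Loop erasure** [9, Ch. 9], [10]. Let $A\ni x^*$, and let $\omega$ be the chain stopped at its first visit to $A$ at a positive time. For every possible value $g$,

$$\mathbb P(\mathrm{LE}(\omega)=g)=w(g)\exp\nu\{\ell:\ \ell\not\sim A,\ \ell\sim g\}.$$

Given $\mathrm{LE}(\omega)=g$, the visit counts of $\omega$ are distributed as those of $g$ plus those of a Poisson process of loops, whose intensity is $\nu$ restricted to $\{\ell\not\sim A,\ \ell\sim g\}$. (The displayed formula also holds for substochastic weights. Multiplying row $y$ of $P$ by $s_y\in[0,1]$ therefore gives the generating function for the second statement.)

**(F2) Wilson's algorithm** [11]. The *random forest with roots $A$* assigns one outgoing edge to each state outside $A$, without cycles, with probability proportional to the product of the edge weights. It can be sampled by running loop-erased walks from the states in any order, each stopped on reaching $A$ or an earlier path. Hence, by (F1), a forest $T$ of paths leading to $A$ is contained in it with probability

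$$w(T)\exp\nu\{\ell:\ \ell\not\sim A,\ \ell\sim T\}.$$

**(F3) Mecke's formula** [13, Ch. 4]. For a Poisson process $\Pi$ with intensity $\lambda$ and a function $f\ge0$,

$$\mathbb E\sum_{u\in\Pi}f(u,\Pi)=\int\mathbb E f(u,\Pi+\delta_u)\,d\lambda(u).$$

The same holds for sums over ordered pairs of distinct points, with a double integral and two added points.

## III. A Loop Decomposition for the Variance

Let $\Gamma$ be the loop erasure of the episode, so that $\Gamma$ is a random route. By (F1), given $\Gamma$, the variable $B-r(\Gamma)$ is compound Poisson. Since $V\ge\mathbb E\operatorname{Var}[B\mid\Gamma]$, we obtain

$$J=\mathbb E\,r(\Gamma)+\mathbb E\int_{\ell\sim\Gamma}r\,d\nu,\qquad V\ge\mathbb E\int_{\ell\sim\Gamma}r^2\,d\nu. \tag{1}$$

We write $y\prec z$ when $y$ comes before $z$ on $\Gamma$. For a nonterminal $z\in\Gamma$, the *tail* $\sigma_z$ is the part of $\Gamma$ from $z$ to $x^*$. Let $\mathcal L_z$ be the set of loops whose intersection with $\sigma_z$ is $\{z\}$. These sets partition the loops that meet $\Gamma$.

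An *excursion* at $z$ is a walk from $z$ to $z$, of positive length, with no other visit to $\sigma_z$. Let $p_z<1$ be the total weight of these excursions, and put $m_z=p_z/(1-p_z)$. The objects $\mathcal L_z$, $p_z$ and $m_z$ depend on $\Gamma$ only through $\sigma_z$. If $p_z=0$ then $\mathcal L_z$ is empty, so we let all sums and products over $z$ run over the nonterminal states of $\Gamma$ with $p_z>0$.

A *random excursion* takes the value $e$ with probability $w(e)/p_z$. If $f$ depends only on visit counts and $e_1,e_2,\dots$ are independent random excursions, then

$$\int_{\mathcal L_z}f\,d\nu=\sum_{n\ge1}\frac{p_z^n}{n}\,\mathbb E f(e_1e_2\cdots e_n). \tag{2}$$

To see this, rotate each loop so that it starts at a uniformly chosen visit to $z$. A loop that starts at $z$ and consists of $n$ excursions then receives mass $w(\ell)/n$.

This already shows that the objective is bounded, whatever the rewards.

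**Proposition 3.** *For arbitrary rewards and every proper policy,*

$$\eta\le\mathbb E\Big[r(\Gamma)+\frac1{4\mu}\sum_zp_z\Big]\le L+\frac{|X|}{4\mu}.$$

*Proof.* Let $\bar r$ be the mean reward of a random excursion at $z$. By (2),

$$\int_{\mathcal L_z}r\,d\nu=m_z\bar r,\qquad \int_{\mathcal L_z}r^2\,d\nu\ge\sum_{n\ge1}np_z^n\bar r^2=\frac{(m_z\bar r)^2}{p_z}. \tag{3}$$

Thus $\int_{\mathcal L_z}(r-\mu r^2)\,d\nu\le p_z/(4\mu)$. Summing over $z$ and using (1) gives the claim. ∎

Proposition 3 is a bound of the Aldous–Shepp type. It may charge up to $1/(4\mu)$ to each state of the route, even when all the loops pass through a common bottleneck. We next reweight the loops to remove this overcounting.

## IV. Random Beads and Weighted Loops

### A. Weights from Random Beads

Given $\Gamma$, we construct a random bead $C_z$ as follows. Sample a random excursion at $z$ and stop it at its first return to $\Gamma$. This happens at a state $b\preceq z$. Erase the loops of the stopped walk, and complete the cycle by following $\Gamma$ from $b$ to $z$.

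For a set of states $S$, define

$$a_z(S,\Gamma)=\mathbb P(C_z\sim S\mid\Gamma),\qquad W_y(S,\Gamma)=\prod_{z\succ y}(1-p_z)^{-a_z(S,\Gamma)} .$$

The weight $W_y$ is at least one and is nondecreasing in $S$. It is chosen to have the following two properties.

**Proposition 4.** *For every value of $\Gamma$,*

$$\sum_zp_z\,\mathbb E\Big[\frac1{W_z(C_z,\Gamma)}\,\Big|\,\Gamma\Big]\le k, \tag{4}$$

*and for every nonterminal $y\in\Gamma$ and every set $S$,*

$$W_y(S,\Gamma)\le1+\sum_{z\succ y}m_z\,a_z(S,\Gamma)\,W_z(S,\Gamma). \tag{5}$$

*Proof.* Both parts use the convexity inequality $t^a\le1+a(t-1)$, valid for $t>0$ and $a\in[0,1]$.

Given $\Gamma$, sample the beads $C_z$ independently. Independently mark each $z$ with probability $p_z$. Keep $C_y$ if $y$ is marked and there is no marked $z\succ y$ with $C_z\sim C_y$. The kept beads are pairwise disjoint, so there are at most $k$ of them. Given $\Gamma$ and $C_y$, the probability of keeping $C_y$ is

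$$p_y\prod_{z\succ y}\big(1-p_za_z(C_y,\Gamma)\big)\ \ge\ p_y\prod_{z\succ y}(1-p_z)^{a_z(C_y,\Gamma)}=\frac{p_y}{W_y(C_y,\Gamma)} .$$

This proves (4). For (5), note that $(1-p_z)^{-1}=1+m_z$ and telescope the product:

$$W_y-1=\sum_{z\succ y}W_z\big((1+m_z)^{a_z}-1\big)\le\sum_{z\succ y}m_za_zW_z. \qquad ∎$$

### B. Comparing Beads with Excursions

For the rest of this section, fix a tail $\sigma$ of positive probability, whose first state $z$ has $p_z>0$. We write $\mathbb E_\sigma$ for expectation conditioned on the event that $\Gamma$ ends with $\sigma$.

Under this conditioning, the excursions in (2) are independent of $\Gamma$. The bead $C_z$ is not, since it shares a segment with $\Gamma$. The next proposition shows that the weight of an independent excursion is at least that of the bead, on average. It is proved in the Appendix.

**Proposition 5.** *Conditioned on the tail $\sigma$, let $e$ be a random excursion at $z$, independent of $\Gamma$. Then $\mathrm{LE}(e)$ has the same law as $C_z$. Moreover, for every possible value $c$ and every set $S$,*

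$$\mathbb E_\sigma\big[W_z(e\cup S,\Gamma)\mid\mathrm{LE}(e)=c\big]\ \ge\ \mathbb E_\sigma\big[W_z(c\cup S,\Gamma)\mid C_z=c\big].$$

### C. A Weighted Inequality

We can now strengthen (3). Inside integrals, $W_z$ and $a_z$ stand for $W_z(\ell,\Gamma)$ and $a_z(\ell,\Gamma)$.

**Proposition 6.** *Let Assumption 2 hold. Then*

$$\int_{\mathcal L_z}r\,d\nu\le\mathbb E_\sigma\Big[\frac{p_z}{4\mu W_z(C_z,\Gamma)}+\mu\int_{\mathcal L_z}W_z\,r^2\,d\nu-\mu m_z\int_{\ell\not\sim\sigma}a_zW_z\,r^2\,d\nu\Big]. \tag{6}$$

The last term accounts for the variance of loops nested inside the excursions at $z$, which was discarded in (3).

*Proof.* Write $p=p_z$ and $m=m_z$, and define

$$\bar W(S)=\mathbb E_\sigma W_z(S,\Gamma),\qquad U(c)=\mathbb E[\bar W(e)\mid\mathrm{LE}(e)=c],\qquad T=\mathbb E_\sigma\int_{\ell\not\sim\sigma}a_zW_z\,r^2\,d\nu .$$

Take independent random excursions $e_1,\dots,e_n$, and put

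$$c_i=\mathrm{LE}(e_i),\qquad Y_n=\sum_{i=1}^nr(e_i),\qquad \bar Y_n=\mathbb E[Y_n\mid c_1,\dots,c_n].$$

Condition on $c_1,\dots,c_n$. By (F1), the remaining visits of the excursions are described by a Poisson process $\Pi$ of pairs $(i,\ell)$ with $\ell\not\sim\sigma$ and $\ell\sim c_i$. Write $r_0=\sum_ir(c_i)$, and $r(u)=r(\ell)$ for $u=(i,\ell)$. Then

$$Y_n^2=r_0^2+2r_0\sum_{u\in\Pi}r(u)+\sum_{u\ne u'}r(u)r(u')+\sum_{u\in\Pi}r(u)^2,$$

where the third sum is over ordered pairs of distinct points of $\Pi$. Every term is nonnegative by Assumption 2.

Multiply by $\bar W(e_1\cup\dots\cup e_n)$, take the conditional expectation, and apply (F3) to each sum. Since $\bar W$ is nondecreasing, we may shrink its argument. In the first three terms we keep only $e_1$. In the last term we keep only $e_i$ and the added loop. This gives

$$\mathbb E\big[\bar W(e_1\cup\dots\cup e_n)Y_n^2\mid c_1,\dots,c_n\big]\ge U(c_1)\bar Y_n^2+\sum_{i=1}^n\int_{\ell\not\sim\sigma}\mathbf 1\{\ell\sim c_i\}\,\mathbb E[\bar W(e_i\cup\ell)\mid c_i]\,r^2\,d\nu .$$

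By Proposition 5 with $S=\ell$, and by monotonicity,

$$\mathbb E\big[\mathbf 1\{\ell\sim c_i\}\bar W(e_i\cup\ell)\big]\ge\mathbb E_\sigma\big[\mathbf 1\{\ell\sim C_z\}W_z(\ell,\Gamma)\big]=\mathbb E_\sigma[a_zW_z].$$

Each of the $n$ integrals therefore has expectation at least $T$. Multiplying by $p^n/n$, summing, and using (2), we get

$$\mathbb E_\sigma\int_{\mathcal L_z}W_z\,r^2\,d\nu-mT\ \ge\ \sum_{n\ge1}\frac{p^n}{n}\,\mathbb E\big[U(c_1)\bar Y_n^2\big]. \tag{7}$$

On the other hand,

$$\begin{aligned}\int_{\mathcal L_z}r\,d\nu&\overset{(a)}{=}\sum_{n\ge1}p^n\,\mathbb E\big[(1-p)\bar Y_n\big]\\
&\overset{(b)}{\le}\sum_{n\ge1}p^n\,\mathbb E\Big[\frac{\mu U(c_1)\bar Y_n^2}{n}+\frac{n(1-p)^2}{4\mu U(c_1)}\Big]\\
&\overset{(c)}{=}\mu\sum_{n\ge1}\frac{p^n}{n}\,\mathbb E\big[U(c_1)\bar Y_n^2\big]+\frac p{4\mu}\,\mathbb E\frac1{U(c_1)} .\end{aligned}$$

Here $(a)$ uses (3) and $\mathbb E\bar Y_n=n\bar r$, and $(b)$ is the arithmetic–geometric mean inequality. Both $(a)$ and $(c)$ use $\sum_nnp^n=p/(1-p)^2$.

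Finally, Proposition 5 with $S=\emptyset$ and Jensen's inequality give

$$\frac1{U(c)}\le\mathbb E_\sigma\Big[\frac1{W_z(c,\Gamma)}\,\Big|\,C_z=c\Big].$$

Since $c_1$ has the law of $C_z$, combining these bounds with (7) proves (6). ∎

## V. The Optimal Variance-Adjusted Return

We now put the pieces together.

**Theorem 7.** *Let Assumptions 1 and 2 hold.*

*(a) For every proper policy and every $\mu>0$,*

$$\eta\le L+\frac k{4\mu},\qquad\text{and hence}\qquad J\le L+\sqrt{kV}. \tag{8}$$

*(b) If the transitions are deterministic and every cycle has positive reward, then for every $\mu>0$,*

$$\Big|\eta^*-\frac k{4\mu}\Big|\le R .$$

*Proof.* (a) Multiply (6) by the probability that $\Gamma$ ends with $\sigma$, and sum over $\sigma$. By (1) and (4),

$$J-\mathbb E\,r(\Gamma)\le\frac k{4\mu}+\mu\,\mathbb E\Big[\sum_y\int_{\mathcal L_y}W_y\,r^2\,d\nu-\sum_zm_z\int_{\ell\not\sim\sigma_z}a_zW_z\,r^2\,d\nu\Big].$$

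The sets $\mathcal L_y$ with $y\prec z$ are disjoint, and their loops avoid $\sigma_z$. The expression in brackets is therefore at most

$$\sum_y\int_{\mathcal L_y}\Big(W_y-\sum_{z\succ y}m_za_zW_z\Big)r^2\,d\nu\ \le\ \int_{\ell\sim\Gamma}r^2\,d\nu,$$

where the inequality is (5). By (1), its expectation is at most $V$. Thus $J\le L+k/(4\mu)+\mu V$. Taking the infimum over $\mu$ gives the second inequality in (8).

(b) The upper bound follows from (a), since $L\le R$. For the lower bound, take a route $g$ with $k$ disjoint beads, and let $\beta_1,\dots,\beta_k>0$ be their rewards. Consider the following policy. At the last route state of bead $i$, it takes the return path with probability $t_i/(1+t_i)$ and otherwise continues along $g$. At the other states of $g$ it follows $g$, and on a return path it follows that path. Elsewhere it follows a shortest path to $x^*$.

This policy is proper. The numbers of laps around the beads are independent geometric variables, with means $t_i$ and variances $t_i(1+t_i)$. Hence

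$$J=r(g)+\sum_it_i\beta_i,\qquad V=\sum_it_i(1+t_i)\beta_i^2. \tag{9}$$

Choosing $t_i\beta_i=(1-\mu\beta_i)_+/(2\mu)$ gives

$$\eta=r(g)+\sum_i\frac{(1-\mu\beta_i)_+^2}{4\mu}\ge\frac k{4\mu}+r(g)-\frac12\sum_i\beta_i\ge\frac k{4\mu}-R .$$

The last step holds because the beads are disjoint, so each $r(x)$ appears with a coefficient in $[-1,1]$. ∎

The theorem also describes the mean-variance tradeoff and the policies that are nearly optimal.

**Corollary 8.** *Fix an MDP as in Theorem 7(b), with $k\ge1$.*

*(a) As $J\to\infty$, the least variance of a proper policy with mean $J$ is $J^2/k+O(J)$.*

*(b) As $\mu\to0$, every proper policy with $\eta\ge\eta^*-1$ has $J=k/(2\mu)+O(\mu^{-1/2})$.*

*Proof.* In (a), the lower bound is (8). For the upper bound, take $t_i\beta_i=(J-r(g))/k$ in (9). In (b), Theorem 7 gives

$$\frac k{4\mu}-R-1\le\eta\le L+\sqrt{kV}-\mu V=L+\frac k{4\mu}-\mu\Big(\sqrt V-\frac{\sqrt k}{2\mu}\Big)^2 .$$

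Hence $\mu V=k/(4\mu)+O(\mu^{-1/2})$, and the claim follows from $J=\eta+\mu V$. ∎

Every graph satisfying Assumption 1 is the transition graph of a deterministic MDP, whose policies induce all Markov chains supported on that graph. Take $r=1$ on the nonterminal states. When $k\ge1$, Corollary 8(a) then says that the least squared coefficient of variation of the absorption time tends to $1/k$ as its mean grows. We give three examples.

*Self-loops.* If every nonterminal state has a self-loop, then $k$ is the largest number of nonterminal states on a route. On the complete graph with $n$ such states we recover the constant $1/n$ of [4], [6].

*Gridworlds.* Suppose that moves between the $n$ nonterminal states are reversible, that there are no self-loops, and that some route visits every state. Then $k=\lfloor n/2\rfloor$, since each cycle needs two states and consecutive pairs on that route form beads.

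*A ladder.* Take states $u_1,\dots,u_n,v_1,\dots,v_n$, with $x_0=u_1$ and edges

$$u_i\to u_{i+1},\qquad v_{i+1}\to v_i,\qquad u_i\leftrightarrow v_i,\qquad v_1\to x^* .$$

There are $n$ disjoint cycles, and one route visits all of them. However, every route has the form $u_1\cdots u_jv_j\cdots v_1x^*$, and all its beads contain $u_j$. Thus $k=1$, and $V\ge(J-2n)_+^2$ for every proper policy. The bound based on the number of states has leading term only $J^2/(2n)$.

## VI. Conclusion

A variance penalty keeps the objective of a stationary policy bounded in every finite episodic MDP. When no cycle has negative reward, the gain from cycling is at most $k/(4\mu)$, and the integer $k$ is best possible for every transition graph. To our knowledge, the sharp constant was not previously known for general directed graphs.

The result matters when a reward baseline is used as suggested in [1]. In a deterministic MDP with $k\ge1$, a per-step baseline that makes all rewards positive brings the problem under Theorem 7(b). For small $\mu$, the leading term of the optimum then depends only on the graph, and not on the original rewards.

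Our bounds leave a gap of at most $2R$ in the constant term. With stochastic transitions or zero-reward cycles, (8) remains valid but need not be tight for the given MDP. When some cycles have negative reward we have proved only Proposition 3, and we do not know whether (8) still holds.

## Appendix: Proof of Proposition 5

*Step 1: An auxiliary chain.* Let $h(x)$ be the probability that the chain started at $x$ first meets $\sigma$ at $z$. Thus $h(z)=1$, and $h=0$ on the rest of $\sigma$. Put $H=\{x\notin\sigma:h(x)>0\}$. Add a copy $\bar z$ of $z$, and define a chain on $H\cup\{\bar z,z\}$, absorbed at $z$, by

$$\hat P(x,y)=\frac{P(x,y)h(y)}{h(x)}\quad(x\in H),\qquad \hat P(\bar z,y)=\frac{P(z,y)h(y)}{p_z}.$$

Its walk from $\bar z$ is a random excursion at $z$. Loops in $H$ have the same weight under $P$ and $\hat P$, and any loop that avoids $\sigma$ and meets $H$ lies in $H$.

Given the tail $\sigma$, the part of $\Gamma$ up to $z$ has the law of the loop-erased $\hat P$-walk from $x_0$. Indeed, by (F1), both laws give a path $g$ a probability proportional to $w(g)\exp\nu\{\ell\subseteq H:\ell\sim g\}$. If $x_0=z$, this path is trivial.

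*Step 2: Overwriting a forest.* Let $A\subseteq H$, and let $\mathcal F$ be the random forest of $\hat P$ with roots $A\cup\{z\}$. Let $e$ be an independent $\hat P$-walk from $\bar z$, stopped at the roots. Form $\mathcal F*e$ by replacing the edge out of each nonroot state of $e$ with the edge by which $e$ last left it. We claim that

$$\mathcal F*e\ \text{ has the same law as }\ \mathcal F. \tag{10}$$

The argument is that of [12]. Merge the roots into one state $o$, keeping parallel edges, and add an edge $o\to\bar z$ of probability one. Consider the following chain on spanning trees directed towards a root. If the root is $x$, sample an edge $x\to y$, add it, and delete the edge leaving $y$.

The transitions into a tree $T$ with root $y$ correspond to the edges $f$ leaving $y$. Namely, adding $f$ to $T$ closes one cycle, and removing the edge of that cycle that enters $y$ gives the predecessor. Under the product weights $\hat w$, the flow into $T$ is therefore $\sum_f\hat w(T)\hat P(f)=\hat w(T)$. So $\hat w$ is invariant. Its restriction to the trees rooted at $o$ is then invariant for the first-return transition, which is $\mathcal F\mapsto\mathcal F*e$. This proves (10).

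*Step 3: A coupling.* Apply Step 2 with $A=\emptyset$. Let $\Gamma'$ and $\Gamma$ be the paths from $x_0$ in $\mathcal F$ and in $\mathcal F*e$, respectively, each continued by $\sigma$. Let $C$ be the path from $\bar z$ in $\mathcal F*e$, read as a cycle through $z$. This construction has three properties.

- The route $\Gamma'$ has the law of the loop-erased episode given $\sigma$. It is independent of $e$, and $C=\mathrm{LE}(e)$.
- The pair $(\Gamma,C)$ has the law of $(\Gamma,C_z)$ given $\sigma$. This follows from (10) by running Wilson's algorithm first from $x_0$ and then from $\bar z$.
- The pair $(\Gamma,C)$ is a function of $(\Gamma',e)$. The route $\Gamma$ follows $\Gamma'$ until it meets $e$, and then follows the last-exit edges of $e$ to $z$.

The first two properties show that $\mathrm{LE}(e)$ and $C_z$ have the same law.

*Step 4: An avoidance inequality.* For $A\subseteq H$ and a set $T$, let

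$$\rho_A(T)=\mathbf 1\{T\not\sim A\}\exp\big(-\nu\{\ell\subseteq H:\ \ell\sim A,\ \ell\sim T\}\big).$$

Suppose that $T$ is a forest of paths leading to $z$. By (F2), adding $A$ to the roots multiplies the probability that the random forest contains $T$ by $\rho_A(T)$.

Fix a possible value $(g,c)$ of $(\Gamma,C)$, and consider

$$\mathbb E\big[\rho_A(\Gamma')\,\mathbf 1\{e\not\sim A\}\,\mathbf 1\{(\Gamma,C)=(g,c)\}\big].$$

By the third property in Step 3, this is the probability of the following event in the experiment with roots $A\cup\{z\}$: the path from $x_0$ in $\mathcal F$ ends at $z$, the walk $e$ ends at $z$, and overwriting produces $(g,c)$. On this event, $\mathcal F*e$ contains both $c$ and the part of $g$ up to $z$. By (10), the event therefore has probability at most $\rho_A(g\cup c)\,\mathbb P((\Gamma,C)=(g,c))$. Hence

$$\mathbb E\big[\rho_A(\Gamma')\mathbf 1\{e\not\sim A\}\mid\Gamma,C\big]\le\rho_A(\Gamma\cup C)\le\rho_A(\Gamma)\,\mathbf 1\{C\not\sim A\}. \tag{11}$$

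*Step 5: The later beads.* Fix a nonterminal state $y\succ z$ of $\sigma$ with $p_y>0$, and a possible route $g$ ending with $\sigma$. If $C_y$ avoids $z$, its return path ends at a state $b$ with $z\prec b\preceq y$. So $C_y$ belongs to the set $\mathcal D_y$ of cycles made of a segment of $\sigma$ from such a $b$ to $y$ and a return path whose interior avoids $\sigma$.

Let $d\in\mathcal D_y$ have return path $d_0$, and let $h_y(b)$ be the probability that the chain from $b$ first meets $\sigma_y$ at $y$. By (F1) with stopping set $g$, and the Markov property at $b$,

$$\mathbb P(C_y=d\mid\Gamma=g)=\frac{w(d_0)h_y(b)}{p_y}\,\mathbf 1\{(d\setminus\sigma)\not\sim g\}\,\exp\nu\{\ell:\ \ell\not\sim g,\ \ell\sim d\}.$$

Since $g\setminus\sigma\subseteq H$, the indicator equals $\mathbf 1\{(d\cap H)\not\sim g\}$, and the exponent equals

$$\nu\{\ell:\ \ell\not\sim\sigma,\ \ell\sim d\}-\nu\{\ell\subseteq H:\ \ell\sim d\cap H,\ \ell\sim g\}.$$

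Thus $\mathbb P(C_y=d\mid\Gamma=g)=\kappa(d)\,\rho_{d\cap H}(g)$, where $\kappa(d)\ge0$ depends on $g$ only through $\sigma$.

Both $e$ and $C$ contain $z$ and lie in $H\cup\{z\}$. Therefore

$$\begin{aligned}1-a_y(e\cup S,\Gamma')&=\sum_{d\in\mathcal D_y,\ d\not\sim S}\kappa(d)\,\rho_{d\cap H}(\Gamma')\,\mathbf 1\{e\not\sim d\cap H\},\\
1-a_y(C\cup S,\Gamma)&=\sum_{d\in\mathcal D_y,\ d\not\sim S}\kappa(d)\,\rho_{d\cap H}(\Gamma)\,\mathbf 1\{C\not\sim d\cap H\}.\end{aligned}$$

Applying (11) to each term gives

$$\mathbb E\big[a_y(e\cup S,\Gamma')\mid\Gamma,C\big]\ge a_y(C\cup S,\Gamma).$$

Finally, $\log W_z=\sum_{y\succ z}a_y\log(1+m_y)$, with nonnegative coefficients that depend only on $\sigma$. Jensen's inequality yields

$$\mathbb E\big[W_z(e\cup S,\Gamma')\mid\Gamma,C\big]\ge W_z(C\cup S,\Gamma).$$

Taking expectations given $C=c$, and using the laws identified in Step 3, proves the proposition. ∎
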